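# Smaller parameter matrices for two classes of modulus-based methods for linear complementarity problems with $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bashirizadeh and Hajarian introduced two modulus-based methods for linear complementarity problems with an $H_+$-matrix $A=D-B$, where $D=\operatorname{diag}(A)$. For a parameter matrix $\Lambda=\omega D$, their theorems for $H$-compatible splittings require $\omega>\rho_A:=\rho(D^{-1}|B|)$. We weaken this requirement. For $H$-compatible splittings that preserve the diagonal of $A$, Method I converges if $\omega>\rho_A^2$, and also if $\Lambda\ge\frac67D$. Both statements follow from criteria for general splittings, one of which contains the earlier theorem. For diagonal-preserving $H$-compatible splittings and $\omega$ below an absolute constant, Method II converges if $\omega>\rho_A/2$. Exact examples show that the threshold $\rho_A/2$ cannot be lowered, that $\rho_A^2$ is asymptotically sharp as $\rho_A\to0$, and that $6/7$ cannot be replaced by $0.77$.

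*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 65F10.

*Keywords.* Linear complementarity problem, modulus-based method, $H_+$-matrix, convergence threshold.

## 1. Introduction

Contact problems, free boundary problems and many equilibrium models lead to the linear complementarity problem LCP$(q,A)$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

Bai's modulus-based matrix splitting method [2] and Zhang's two-step version [17] are standard solvers for large sparse problems. Their convergence theory for $H_+$-matrices was refined in [6, 7, 8, 11, 18, 19], and [9] is a recent survey. Bashirizadeh and Hajarian [4] proposed two related iterations, Methods I and II, which carry two vectors from one step to the next. Write $A=D-B$ with $D=\operatorname{diag}(A)$. By [4, Theorems 4.1 and 4.2], both methods converge for $H$-compatible splittings of an $H_+$-matrix if the positive diagonal parameter matrix $\Lambda$ satisfies
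$$\Lambda\ge D\qquad\text{or}\qquad |B|v<\Lambda v<Dv\ \text{ for some }v>0. \tag{2}$$
For $\Lambda=\omega D$ this means $\omega>\rho_A:=\rho(D^{-1}|B|)$. The same restriction appears in recent work on other modulus-based iterations [14, Corollary 4.2], and we know of no weaker one for Methods I and II. The nonnegative majorants used in [4] cannot give more (Remark 4.7).

This paper goes below that threshold. Call a splitting $A=F-G$ *diagonal-preserving* if $\operatorname{diag}(F)=D$, as in the Jacobi and Gauss–Seidel splittings. For an $H_+$-matrix, two diagonal-preserving $H$-compatible splittings and $\Lambda=\omega D$, the results are as follows.

| Case | Condition in [4] | Condition proved here | Limit shown by examples |
|---|---|---|---|
| Method I | $\omega>\rho_A$ | $\omega>\rho_A^2$ | can fail if $\omega(1+\omega)=\rho_A^2$ |
| Method I, all $H_+$-matrices | $\omega\ge1$ | $\omega\ge6/7$ | can fail for each $\omega<0.7712$ |
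| Method II, $\omega\le\omega_0$ | $\omega>\rho_A$ | $\omega>\rho_A/2$ | the factor $1/2$ is optimal |

Here $\omega_0>0$ is an absolute constant that we do not compute. For Method II with the Gauss–Seidel splittings we also give an explicit improvement for every $\rho_A\in(0,1)$. The theorems for Method I allow general splittings and general diagonal $\Lambda$, and they contain [4, Theorems 4.1 and 4.3]. Some hypothesis on the splittings is needed for the table, because $\omega>\rho_A$ is the right threshold for Method I over all $H$-compatible pairs (Example 5.4).

The proofs measure the whole error history of each component in $\ell^2$ before using diagonal dominance. The tools come from control theory: small-gain estimates for interconnected systems [1], the homotopy argument of Megretski and Rantzer [12], and an inequality of Zames–Falb and Willems–Brockett type [15, 16]. Such tools have been applied to optimization algorithms in [10] and to ReLU feedback systems in [13]. Our contribution is the decomposition of the two iterations and the norms and estimates of Section 4.

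Section 2 collects lemmas, and Section 3 recalls the methods and derives their error equations. Section 4 proves the convergence theorems. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Absolute values, inequalities and maxima of matrices are taken entrywise. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We use the following standard terms.

- $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. Equivalently, its diagonal is positive and $\rho_A<1$.
- A splitting $A=F-G$ is $H$-compatible if $\langle A\rangle=\langle F\rangle-|G|$. For an $H_+$-matrix this implies $\operatorname{diag}(G)\ge0$.

Throughout, $A=D-B=D-L-U$ is an $H_+$-matrix, with $L$ strictly lower and $U$ strictly upper triangular. The matrix $\Lambda=\operatorname{diag}(\lambda_i)$ has positive diagonal, and $\gamma>0$.

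Let $\mathcal S$ be the space of finitely supported real sequences on $\mathbb Z$, with the $\ell^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A prime denotes the shift $e'_k=e_{k+1}$, so $\|e'\|=\|e\|$.

**Lemma 2.1** ([5]). *Let $K\ge0$ and let $\Delta$ be a positive diagonal matrix. Then $\rho(\Delta^{-1}K)<1$ if and only if $Kv<\Delta v$ for some $v>0$.*

**Lemma 2.2** ([2, 3]). *LCP$(q,A)$ has a unique solution $z^*$. It equals $(|x^*|+x^*)/\gamma$, where $x^*$ is the solution of*
$$(\Lambda+A)x^*=(\Lambda-A)|x^*|-\gamma q. \tag{3}$$

**Lemma 2.3.** *If $p_1+p_2=q_1+q_2$, there is a real $2\times2$ matrix with row sums $p_1,p_2$ and column sums $q_1,q_2$ whose entries have absolute sum $\max\{|p_1|+|p_2|,\ |q_1|+|q_2|\}$.*

*Proof.* Take the rows $(s,\ p_1-s)$ and $(q_1-s,\ p_2-q_1+s)$. The absolute sum is the total distance from $s$ to the four points $0,p_1,q_1,q_1-p_2$. When $s$ is a median, this is the sum of the two largest points minus the sum of the other two. Comparing the three pairings of the points, it equals $\max\{|p_1+p_2|,|p_1-p_2|,|q_1-q_2|\}$, which is the stated number. □

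For $\xi\in\mathbb R$ and $e\in\mathcal S$, define termwise
$$\varphi(e)=|\xi+e|-|\xi|,\qquad e^\pm=\tfrac12\big(e\pm\varphi(e)\big).$$
The last inequality of the next lemma is a special case of those in [15].

**Lemma 2.4.** *We have $\|\varphi(e)\|\le\|e\|$, $\langle e^+,e^-\rangle\ge0$ and $\langle e^-,e^+-(e^+)'\rangle\ge0$.*

*Proof.* The first two claims follow from $|\varphi(e_k)|\le|e_k|$. Put $p_k=\max(\xi+e_k,0)$ and $n_k=\min(\xi+e_k,0)$. Then $e_k^+=p_k-\max(\xi,0)$ and $e_k^-=n_k-\min(\xi,0)$. Since $\sum_k(p_k-p_{k+1})=0$ and $n_kp_k=0$, the last inner product equals $-\sum_kn_kp_{k+1}\ge0$. □

## 3. Modulus-based methods for solving LCP$(q,A)$

Let $A=F_1-G_1=F_2-G_2$. Both methods of [4] start from $x^{(0)},y^{(0)}\in\mathbb R^n$ and return $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.

**Method 3.1** (Method I of [4]).
$$\begin{cases}(\Lambda+F_1)y^{(k+1)}=G_1y^{(k)}+(\Lambda-A)|x^{(k)}|-\gamma q,\\ (\Lambda+F_2)x^{(k+1)}=G_2y^{(k+1)}+(\Lambda-A)|x^{(k)}|-\gamma q.\end{cases}$$

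**Method 3.2** (Method II of [4]).
$$\begin{cases}(\Lambda+F_1)y^{(k+1)}=G_1y^{(k)}+(\Lambda-A)|x^{(k)}|-\gamma q,\\ (\Lambda+F_2)x^{(k+1)}=G_2y^{(k+1)}+(\Lambda-A)|y^{(k+1)}|-\gamma q.\end{cases}$$

For $\alpha>0$ and $\beta\ge0$, the choice $F_1=(D-\beta L)/\alpha$, $F_2=(D-\beta U)/\alpha$ gives MAOR I and II. The case $\alpha=\beta=1$ gives the Gauss–Seidel methods MGS I and II. We say that a method *converges* if it is well defined and $x^{(k)},y^{(k)}\to x^*$ R-linearly for every $q$ and all initial vectors. Then $z^{(k)}\to z^*$ R-linearly as well.

For the analysis, choose a positive diagonal matrix $\Theta=\operatorname{diag}(\theta_i)$ and nonnegative diagonal matrices $E_1,E_2$. They do not affect the iteration. For Method II we always take $E_1=E_2=0$. Put
$$P_l=\Theta+E_l-F_l,\qquad Q_l=G_l-E_l,\qquad K=\max_{l=1,2}\big(|P_l|+|Q_l|\big),\qquad \mu=\rho(\Theta^{-1}K). \tag{4}$$
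Note that $P_1+Q_1=P_2+Q_2=\Theta-A$. For diagonal-preserving $H$-compatible splittings, the choice $\Theta=D$, $E_l=0$ gives $K=|B|$ and $\mu=\rho_A$.

Fix an index $i$ and write
$$t=\lambda_i/\theta_i,\qquad m=1+t,\qquad r=1-t,\qquad \varepsilon_l=(E_l)_{ii},\qquad \xi=x_i^*.$$
For scalar sequences $x,y$, put $u=\varphi(x)$, $w=\varphi(y)$ and
$$\begin{array}{llll}
\text{both methods:}& g=my'+ru+\varepsilon_1(y'-y),& a=y'+u,& b=y+u,\\
\text{Method I:}& f=mx'+ru+\varepsilon_2(x'-y'),& c=x'+u,& d=a,\\
\text{Method II:}& f=mx+rw,& c=x+w,& d=y+w.
\end{array} \tag{5}$$
We call $(a,c),(a,d),(b,c),(b,d)$ the *output pairs*.

Apply (5) to the errors $x_i^{(k)}-x_i^*$ and $y_i^{(k)}-x_i^*$ of each component, and stack the results. Subtracting (3) from the two half-steps gives
$$\Theta g=P_1a+Q_1b,\qquad \Theta f=P_2c+Q_2d. \tag{6}$$
These equations hold for $k\ge0$, except that the second holds for $k\ge1$ in Method II. By Lemma 2.3, applied entrywise, there are four matrices $W^o$, one for each output pair $o$, such that (6) reads
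$$\theta_i\,(g_i,f_i)=\sum_j\sum_oW^o_{ij}\,o_j,\qquad \sum_o|W^o|=K. \tag{7}$$
For the Gauss–Seidel splittings with $\Theta=D$ and $E_l=0$, we take $W^{(a,d)}=L$, $W^{(b,c)}=U$ and the other two matrices zero.

**Lemma 3.3.** *For $x,y\in\mathcal S$,*
$$2\max\{\|x\|,\|y\|\}\le\frac{\max\{\|g\|,\|f\|\}}{\min\{t,1\}}.$$
*The right-hand side also bounds $\|a\|,\|b\|,\|c\|$ and $\|d\|$.*

*Proof.* Let $X=\max\{\|x\|,\|y\|\}$. By (5),
$$(m+\varepsilon_1)\|y\|\le\|g\|+(|r|+\varepsilon_1)X,\qquad (m+\varepsilon_2)\|x\|\le\|f\|+(|r|+\varepsilon_2)X.$$
Use the inequality whose left side contains $X$, and note that $m-|r|=2\min\{t,1\}$. Each of $a,b,c,d$ has norm at most $2X$. □

**Lemma 3.4.** *Let $N$ be a norm on $\mathcal S^2$ equivalent to the $\ell^2$ norm, and let $\kappa_1,\dots,\kappa_n\ge1$. Suppose that:*

1. *$N(o)\le\kappa_iN(g,f)$ for every $i$, all $x,y\in\mathcal S$ and every output pair $o$ with $W^o\ne0$;*
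2. *there is $v>0$ with $\kappa_i(Kv)_i<\theta_iv_i$ for all $i$.*

*Then the method converges.*

*Proof.* We use a homotopy as in [12]. Multiply the right-hand sides of (6) by $\tau\in[0,1]$. Since $|P_l|v<\Theta v$, the matrices $\Lambda+\Theta+E_l-\tau P_l$ are nonsingular. For $\tau=1$ they equal $\Lambda+F_l$. The equations therefore define a recursion $e_{k+1}=T_\tau(e_k)$ for the pair of error vectors $e_k\in\mathbb R^{2n}$. It satisfies $T_\tau(0)=0$ and
$$\|T_\tau(e)-T_{\tilde\tau}(\tilde e)\|\le C_0\big(\|e-\tilde e\|+|\tau-\tilde\tau|\,\|e\|\big). \tag{8}$$

Take an orbit, keep $e_0,\dots,e_M$, and put $e_k=0$ for all other $k\in\mathbb Z$. The resulting sequences satisfy the equations except possibly at $k=-1,0,M$, where the defects are $O(\|e_0\|+\|e_M\|)$. With $N_i=N(g_i,f_i)$, (7) and hypothesis 1 give
$$\theta_iN_i\le\sum_jK_{ij}\kappa_jN_j+C_1(\|e_0\|+\|e_M\|).$$
Choose $i$ to maximize $\kappa_iN_i/v_i$. Hypothesis 2 then bounds this maximum by a multiple of $\|e_0\|+\|e_M\|$. By Lemma 3.3,
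$$\sum_{k=0}^M\|e_k\|^2\le C\big(\|e_0\|^2+\|e_M\|^2\big), \tag{9}$$
where $C$ does not depend on $\tau$, $M$ or the orbit.

Let $\mathcal T$ be the set of $\tau$ for which every orbit satisfies $\sum_{k\ge0}\|e_k\|^2\le C\|e_0\|^2$. It is closed, because the partial sums are continuous in $\tau$. By (9), it contains every $\tau$ for which all orbits tend to zero. In particular $0\in\mathcal T$, since for $\tau=0$ the components decouple and contract, as $|r|+\varepsilon_l<m+\varepsilon_l$.

Let $\tilde\tau\in\mathcal T$. Each of its orbits satisfies $\|e_M\|^2\le C\|e_k\|^2$ for $k\le M$, and hence $(M+1)\|e_M\|^2\le C^2\|e_0\|^2$. Fix $M$ such that $\|T_{\tilde\tau}^M(e)\|\le\frac12\|e\|$ for all $e$. By (8), $\|T_\tau^M(e)\|\le\frac34\|e\|$ for all $e$ when $\tau$ is close to $\tilde\tau$. Thus $\mathcal T$ is also open in $[0,1]$. It follows that $1\in\mathcal T$, and the bound on $T_1^M$ gives R-linear convergence. □

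## 4. Convergence results

We verify hypothesis 1 of Lemma 3.4 for arbitrary $\xi\in\mathbb R$. Since $x,y,\xi$ can be scaled together, we may assume $N(g,f)=1$ when convenient.

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix with two arbitrary splittings, and let $K$ be given by (4). For $s\in(0,1]$, let $\Delta_s$ be the diagonal matrix with entries*
$$(\Delta_s)_{ii}=\begin{cases}\min\{s\theta_i,\ \lambda_i/s\}&\text{if }(E_1)_{ii}=(E_2)_{ii}=0,\\ s\min\{\theta_i,\lambda_i\}&\text{otherwise.}\end{cases}$$
*If $Kv<\Delta_sv$ for some $s\in(0,1]$ and $v>0$, then Method I converges. In particular, it converges if $E_1=E_2=0$, $\mu<1$ and $\lambda_i>\mu^2\theta_i$ for all $i$.*

*Proof.* Put $\sigma=s^2$, $\kappa=\kappa_i=\theta_i/(\Delta_s)_{ii}$ and
$$N(g,f)=\max\left\{\|f\|,\ s\|g\|,\ \Big(\frac{\|f\|^2+\sigma\|g\|^2}{1+\sigma}\Big)^{1/2}\right\}.$$
Assume $N(g,f)=1$. We must show that $N(o)\le\kappa$ for all four output pairs.

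The norm $N$ of a pair is at most the larger of the norms of its two entries. Hence Lemma 3.3 gives $N(o)\le1/(s\min\{t,1\})$. This equals $\kappa$ unless $t<1$ and $\varepsilon_1=\varepsilon_2=0$.

In the remaining case put $t_0=\min\{t,\sigma\}$, so that $\kappa=s/t_0\ge1/s$. We have $f=c+t(x'-u)$ and $\langle c,x'-u\rangle=\|x\|^2-\|u\|^2\ge0$. Therefore
$$\|c\|\le\|f\|\le1\le s\kappa. \tag{10}$$
Also $\|f\|\ge m\|x\|-r\|u\|\ge2t\|u\|$. From $ma=g+2tu$ and $m\|y\|\le\|g\|+r\|u\|$ we get
$$\|a\|\le\frac{\|g\|+\|f\|}{1+t},\qquad \|b\|\le\frac{\|g\|+\|f\|/t}{1+t}. \tag{11}$$
Since $g=a+t(y'-u)$,
$$\|g\|^2+4t\|u\|^2-\|a\|^2=2t\big(\|y\|^2+\|u\|^2\big)+t^2\|y'-u\|^2\ge t\|b\|^2,$$
and so
$$\|a\|^2+t\|b\|^2\le\|g\|^2+\|f\|^2/t. \tag{12}$$

Inequalities (11) and (12) remain true when $t$ is decreased to $t_0$. A convex combination of $\|f\|^2\le1$ and $\|f\|^2+\sigma\|g\|^2\le1+\sigma$ gives $\|f\|^2+t_0\|g\|^2\le1+t_0$. The Cauchy–Schwarz inequality in (11) now yields
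$$\|a\|\le t_0^{-1/2}\le\kappa,\qquad s\|b\|\le s/t_0=\kappa.$$
Together with (10), this settles the pairs $(a,c)$, $(a,a)$ and $(b,c)$. For $(b,a)$ we also use (12):
$$\|a\|^2+\sigma\|b\|^2\le\frac{\sigma}{t_0}\cdot\frac{1+t_0}{t_0}\le(1+\sigma)\kappa^2.$$
Lemma 3.4 gives convergence.

For the last assertion, choose $s\in(\mu,1]$ with $s^2\Theta\le\Lambda$. Then $\Delta_s=s\Theta$, and Lemma 2.1 supplies $v$. □

For $H$-compatible splittings, take $\Theta=D$, $E_l=\operatorname{diag}(G_l)$ and $s=1$. The hypothesis becomes $|B|v<\min\{D,\Lambda\}v$ for some $v>0$, which follows from either condition in (2). Thus Theorem 4.1 contains [4, Theorem 4.1].

The bound $\mu^2$ tends to $1$ as $\mu\to1$. The next theorem shows that the actual threshold stays away from $1$.

**Theorem 4.2.** *Let $A$ be an $H_+$-matrix with two arbitrary splittings, and take $E_1=E_2=0$ in (4). If $\mu<1$ and $\Lambda\ge\frac67\Theta$, then Method I converges.*

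*Proof.* Define
$$\Psi(g,f)=\langle f,g-f\rangle+\tfrac35\|g-f\|^2,\qquad N(g,f)^2=\max_{0\le\nu\le14/13}\big(\|f\|^2+\nu\Psi(g,f)\big).$$
The form under the maximum is positive definite for $0<\nu<12/5$, so $N$ is a norm equivalent to the $\ell^2$ norm. We apply Lemma 3.4 with all $\kappa_i=1$.

Fix $t\ge6/7$ and put $\eta=(3t-2)/5>0$. We first check that
$$\frac{35}{52}\Big(1+\frac{r^2}{2\eta}\Big)\le t^2. \tag{13}$$
At $t=6/7$ this is $61/56\le1872/1715$, which is true. On $[6/7,1]$ the left side decreases and the right side increases. For $t\ge1$, the bracket is at most $1+\frac56(t-1)\le t$.

Let $h=x'-u$ and $\delta=y'-x'$. Then
$$f=c+th,\qquad g=f+m\delta,\qquad a=c+\delta,\qquad \langle c,h\rangle\ge0.$$
Write $\Psi_0=\Psi(g,f)$, so that $\Psi_0/m=\langle f,\delta\rangle+(1+\eta)\|\delta\|^2$. Expanding and dropping the term $2t\langle c,h\rangle$ gives
$$\|f\|^2\ge\|c\|^2+t^2\|h\|^2, \tag{14}$$
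$$\|f\|^2+\tfrac2m\Psi_0\ge\|a\|^2+\|th+\delta\|^2+2\eta\|\delta\|^2. \tag{15}$$
Since $2/m\le14/13$, both $\|c\|$ and $\|a\|$ are at most $N(g,f)$. This treats the endpoint $\nu=0$ in $N(o)^2$, and only $\nu=14/13$ remains.

Every output pair has the form $o=(\tilde y+u,\ p+u)$ with $\tilde y\in\{y,y'\}$ and $p\in\{y',x'\}$. Because $\|\tilde y\|=\|y\|$,
$$\Psi(o)=\|y\|^2-\|p\|^2-\tfrac25\|\tilde y-p\|^2-\langle p-u,\tilde y-p\rangle\le\|y\|^2-\|p\|^2+\tfrac58\|p-u\|^2. \tag{16}$$

1. Let $p=y'$. We have $t(h+\delta)=(th+\delta)-r\delta$. By the Cauchy–Schwarz inequality and (13),
$$\tfrac{35}{52}\|h+\delta\|^2\le\|th+\delta\|^2+2\eta\|\delta\|^2.$$
Hence (16) and (15) give $\|a\|^2+\frac{14}{13}\Psi(o)\le\|f\|^2+\frac2m\Psi_0\le N(g,f)^2$.

2. Let $p=x'$. Since $2x'=f+rh$,
$$\|y\|^2-\|x\|^2=\frac{\Psi_0}{m}-\eta\|\delta\|^2+r\langle h,\delta\rangle\le\frac{\Psi_0}{m}+\frac{r^2}{4\eta}\|h\|^2.$$
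By (16), (13) and (14),
$$\|c\|^2+\tfrac{14}{13}\Psi(o)\le\|c\|^2+\tfrac{14}{13m}\Psi_0+\tfrac{35}{52}\Big(1+\frac{2r^2}{5\eta}\Big)\|h\|^2\le\|f\|^2+\tfrac{14}{13m}\Psi_0\le N(g,f)^2.$$

Thus $N(o)\le N(g,f)$ for all four pairs, and Lemmas 2.1 and 3.4 apply. □

**Corollary 4.3.** *Let $A$ be an $H_+$-matrix with two $H$-compatible splittings. Put $E=\max\{\operatorname{diag}(G_1),\operatorname{diag}(G_2)\}$ and $\mu=\rho\big((D+E)^{-1}(|B|+E)\big)$. Method I converges if either of the following holds:*

- *$\lambda_i>\mu^2(D+E)_{ii}$ for all $i$;*
- *$\Lambda\ge\frac67(D+E)$.*

*For diagonal-preserving splittings these conditions are $\lambda_i>\rho_A^2a_{ii}$ for all $i$, and $\Lambda\ge\frac67D$.*

*Proof.* Take $\Theta=D+E$ and $E_1=E_2=0$. Then $K=|B|+E$, and $\mu<1$ by Lemma 2.1. Apply Theorems 4.1 and 4.2. □

**Corollary 4.4.** *Let $A$ be an $H_+$-matrix and suppose that $\mu=|1-\alpha|+(\beta+|\alpha-\beta|)\rho_A<1$. Then MAOR I converges if $\alpha\lambda_i>\mu^2a_{ii}$ for all $i$, or if $\alpha\Lambda\ge\frac67D$.*

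*Proof.* With $\Theta=D/\alpha$ and $E_1=E_2=0$ we have $\alpha K=|1-\alpha|D+(\beta+|\alpha-\beta|)|B|$. Apply Theorems 4.1 and 4.2. □

Each of the four cases of [4, Theorem 4.3] implies either $\mu<\frac12$ and $\alpha\Lambda\ge\frac12D$, or $\mu<1$ and $\alpha\Lambda\ge D$. Corollary 4.4 therefore contains all of them.

We now turn to Method II.

**Theorem 4.5.** *There is an absolute constant $\omega_0\in(0,\frac12)$ with the following property. Let $A$ be an $H_+$-matrix with two arbitrary splittings, take $E_1=E_2=0$ in (4), and let $\Lambda=\omega\Theta$. If $\mu/2<\omega\le\omega_0$, then Method II converges. In particular, for diagonal-preserving $H$-compatible splittings it converges with $\Lambda=\omega D$ whenever $\rho_A/2<\omega\le\omega_0$.*

*Proof.* Here $t=\omega\le\frac12$, and all constants implied by $O(\cdot)$ are absolute. Put $\ell=1+3\omega$ and
$$\Phi(g,f)=\ell\big(m\|g\|^2+\omega\|f\|^2\big)-\|mg+\omega f\|^2=\omega\big(m\|g\|^2+m\|g-f\|^2+\omega\|f\|^2\big).$$
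The norm $N=(\Phi/\omega)^{1/2}$ is equivalent to the $\ell^2$ norm, uniformly in $\omega$. By Lemmas 2.1 and 3.4, it suffices to prove $2\omega N(o)\le N(g,f)$ for all output pairs when $\omega$ is small.

*Step 1: an identity.* Put
$$R_1=\ell y'+mu,\quad R_2=mx+\ell w,\quad R_3=\ell y+mu,\quad \psi=\ell y^-,\quad \chi=mx^-,$$
and $\Sigma=\langle y^+,\psi\rangle+\langle x^+,\chi\rangle\ge0$. Then $R_3=R_2+2(\psi-\chi)$. Direct expansion gives the termwise identities
$$\begin{aligned}
\ell m(g^2-4\omega^2a^2)&=(1-5\omega^2)R_1^2+4\omega^2\ell^2y'^2-4\omega^2m^2u^2,\\
\ell f^2&=rR_2^2+4\omega m^2x^2-4\omega r\ell w^2,\\
\ell y^2-rw^2-\omega d^2&=4\omega(y^-)^2+4m\,y^+y^-,\\
\ell(mg+\omega f)&=m^2R_1+\omega rR_2+8\omega^2\chi.
\end{aligned} \tag{17}$$
Moreover,
$$\ell m\big(\|b\|^2-\|a\|^2\big)=\|R_3\|^2-\|R_1\|^2. \tag{18}$$
Let $(p,R)$ be $(a,R_1)$ or $(b,R_3)$. Then $mp+\omega d=R+\omega V$, where $V=-2(\psi+R-R_3)/\ell$. Put $T=\Phi(g,f)-4\omega^2\Phi(p,d)$. The first three identities in (17), together with (18) and $x^2-u^2=4x^+x^-$, give
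$$\begin{aligned}T={}&(1-\omega^2)\|R_1\|^2+\omega r\|R_2\|^2+\frac{16\omega^3}{\ell}\|\psi\|^2+16\omega^2m\Sigma\\&-\|mg+\omega f\|^2+4\omega^2\big(\|R+\omega V\|^2-\|R\|^2\big).\end{aligned} \tag{19}$$

*Step 2: a lower bound for $\Sigma$.* Lemma 2.4, applied to the interlaced sequence $\dots,y_k,x_k,y_{k+1},\dots$, gives
$$\langle y^-,y^+-x^+\rangle+\langle x^-,x^+-(y^+)'\rangle\ge0.$$
Multiply by $\ell m$ and use
$$\ell y^++mx^+=R_2+\psi-\chi,\qquad \ell(y^+)'+mx^+=R_1-\psi'+\chi.$$
The result is
$$(\ell+m)\Sigma\ge\langle\psi,R_2\rangle+\langle\chi,R_1\rangle+\tfrac12\|\psi-\chi\|^2+\tfrac12\|\psi'-\chi\|^2. \tag{20}$$

*Step 3: the pairs $(a,d)$ and $(b,d)$.* Write
$$R_1=\omega h_1,\qquad R_2=\omega h_2,\qquad \psi-\chi=\sqrt\omega\,h_3,\qquad M^2=\|h_1\|^2+\|h_2\|^2+\|h_3\|^2+\|\psi\|^2.$$
Then $\|R\|=O(\sqrt\omega M)$ and $\|V\|=O(M)$, so the last term of (19) is $O(\omega^{7/2}M^2)$. The last identity in (17) gives
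$$mg+\omega f=\omega h_1+\omega^2(h_2-h_1+8\psi)+O(\omega^{5/2}M).$$
Since $16m\ge6(\ell+m)$ and $\Sigma\ge0$, we may insert (20) into (19) with the factor $6\omega^2$, discarding the last square of (20). This yields
$$\begin{aligned}
\omega^{-3}T&\ge2\|h_1\|^2-2\langle h_1,h_2\rangle+\|h_2\|^2-10\langle h_1,\psi\rangle+6\langle h_2,\psi\rangle+16\|\psi\|^2+3\|h_3\|^2-O(\sqrt\omega M^2)\\
&=\|h_1-2\psi\|^2+\|h_2-h_1+3\psi\|^2+3\|\psi\|^2+3\|h_3\|^2-O(\sqrt\omega M^2).
\end{aligned}$$
The sum of squares is positive definite in $(h_1,h_2,h_3,\psi)$. Hence $T\ge c_0\omega^3M^2$ for small $\omega$, with an absolute constant $c_0>0$. In particular, $2\omega N(p,d)\le N(g,f)$.

*Step 4: the pairs $(a,c)$ and $(b,c)$.* Assume $N(g,f)=1$. From $ma=g+2\omega u$, $mc=f+2\omega w$ and Lemma 3.3, both $\|a\|$ and $\|c\|$ are $O(1)$. Step 3 gives $c_0\omega^3M^2\le\Phi(g,f)=\omega$, so $\|R_3\|=O(\omega^{-1/2})$. By (18), $\|b\|=O(\omega^{-1/2})$. Thus $2\omega N(o)=O(\sqrt\omega)$ for both pairs, which is at most $1$ for small $\omega$. □

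For the Gauss–Seidel splittings there is also an explicit bound, valid for every $\omega<1$.

**Theorem 4.6.** *Let $A$ be an $H_+$-matrix, $0<\omega<1$ and $\Lambda\ge\omega D$. Then MGS II converges if*
$$\rho_A<\frac{2\omega}{1+4\omega/(1+\omega)^2}.$$
*The right-hand side is strictly larger than $\omega$.*

*Proof.* Put $\sigma=1/(1+\omega)$ and $\kappa=1/(2\omega)+2\sigma^2$, so the hypothesis is $\kappa\rho_A<1$. Take $\Theta=D$ and
$$N(g,f)=\max\{\|g\|+\|f\|,\ \|g\|/\sigma,\ \|f\|/\sigma\}.$$
Only the pairs $(a,d)$ and $(b,c)$ occur. Assume $N(g,f)=1$. If $t\ge1$, Lemma 3.3 gives $N(o)\le2\sigma\le2\sigma/\sqrt\omega\le\kappa$.

Let $\omega\le t<1$. From $m\|y\|\le\|g\|+r\|x\|$ and $m\|x\|\le\|f\|+r\|y\|$ we get
$$4t\|y\|\le m\|g\|+r\|f\|,\qquad 4t\|x\|\le m\|f\|+r\|g\|.$$
So each of $a,b,c,d$ has norm at most $r/(2t)+\sigma$. This is at most $\sigma\kappa$, because $(2-\omega)(1+\omega)^2\le4$. The relations $ma=g+2tu$ and $mc=f+2tw$ also give $\|a\|,\|c\|\le\frac12+r\sigma/m$. Hence $\|a\|+\|d\|$ and $\|b\|+\|c\|$ are at most $1/(2t)+2\sigma/m\le\kappa$, and Lemma 3.4 applies. The last assertion follows from $4\omega<(1+\omega)^2$. □

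**Remark 4.7.** Consider $H$-compatible splittings and $\Lambda=\omega D$ with $\omega\le\rho_A$. Then
$$|G_l|+|\Lambda-A|=\Lambda+\langle F_l\rangle+2(|B|-\Lambda).$$
A Perron vector $v\ge0$ of $D^{-1}|B|$ therefore satisfies $(\Lambda+\langle F_l\rangle)^{-1}(|G_l|+|\Lambda-A|)v\ge v$. The majorants in [4, (9) and (19)] map $(v,v)$ to a vector at least as large, so their spectral radii are at least $1$. No sharper estimate of those matrices can reach the range $\omega\le\rho_A$.

## 5. Examples

All computations in this section are exact. In Examples 5.1–5.4 we have $D=I$, $\Lambda=\omega I$, $m=1+\omega$, $r=1-\omega$ and $\rho_A=\varrho$. Any $x^*$ can be prescribed by choosing $q$ in (3). If $x^*$ has no zero entry, the error equations are linear near zero. A bounded solution of these linear equations, multiplied by a small constant, is then the error of an actual run. We take $x^*>0$ except in Example 5.3.

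**Example 5.1.** Let $A=\begin{pmatrix}1&-\varrho\\ \varrho&1\end{pmatrix}$, and look for errors $(-1)^kx$ and $(-1)^ky$.

For MGS I with $\varrho^2=\omega(1+\omega)<1$, substitution shows that $x=(0,1)^T$, $y=(-2\varrho/m,1)^T$ is a solution. So MGS I can cycle.

For MGS II, put $x_1=1$ and $y_1=-\omega$. The second components of the two half-steps are
$$my_2-rx_2=\varrho m,\qquad mx_2+ry_2=2\varrho\omega.$$
Their solution satisfies $(1+\omega^2)(x_2+y_2)=\varrho\omega(3+\omega)$. Both first components reduce to $\varrho(x_2+y_2)=1+\omega^2$. So MGS II can cycle when
$$\varrho^2=\frac{(1+\omega^2)^2}{\omega(3+\omega)}.$$
This is less than $1$ for $\frac12\le\omega<1$, since the numerator minus the denominator is $(\omega-1)(\omega^3+\omega^2+2\omega-1)$. Hence Theorem 4.2 has no analogue for Method II with a constant below $1$.

**Example 5.2.** Let $0<\omega<\omega_*=0.7712\ldots$, where $\omega_*(1+\omega_*)=(1+\sqrt3)/2$. Apply MGS I to
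$$A=\begin{pmatrix}I&-\varrho I\\-\varrho\Pi&I\end{pmatrix},$$
where $\Pi$ is a cyclic permutation matrix. Let $\Pi p=\zeta p$ with $p\ne0$. Complex errors $\lambda^k(x_1p,x_2p)$ and $\lambda^k(y_1p,y_2p)$ with $y_2=x_2$ solve the linear equations if
$$m\lambda y_1+rx_1=2\varrho x_2,\qquad (m\lambda+r)x_1=\varrho(\lambda+1)x_2,\qquad (m\lambda+r)x_2=\varrho\zeta(\lambda y_1+x_1).$$
Take $x_2=m\lambda+r$ and $x_1=\varrho(\lambda+1)$, and determine $y_1$ from the first equation. The third becomes
$$\varrho^2\zeta=H(\lambda):=\frac{m(m\lambda+r)^2}{2((1+2\omega)\lambda+1)}.$$
For $|\lambda|=1$ and $s=|\lambda-1|^2$,
$$|H(\lambda)|^2=\frac{(1-mrs/4)^2}{1-(1+2\omega)s/(4m^2)}.$$
This is less than $1$ for small $s>0$ if $2m^3r>1+2\omega$. That inequality is equivalent to $2(\omega m)^2<1+2\omega m$, that is, to $\omega<\omega_*$.

Since $H(1)=1$ and $H'(1)=m-(1+2\omega)/(2m)>0$, the argument of $H$ is not constant on the unit circle near $1$. Choose such a $\lambda$ with $0<|H(\lambda)|<1$ and $\zeta=H(\lambda)/|H(\lambda)|$ a root of unity. Put $\varrho=|H(\lambda)|^{1/2}$ and take $\Pi$ of suitable order. Then $A$ is a nonsingular $M$-matrix. The real or the imaginary part of the solution gives a run in which $z^{(k)}\not\to z^*$.

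**Example 5.3.** Let $\omega<\frac12$, $n\ge3$ and $\varrho=(2\omega)^{1-1/n}$. Let the only nonzero entries of $L$ and $U$ be $L_{j,j-1}=-\varrho$ for $2\le j\le n$ and $U_{1n}=\varrho$. Take $x^*=(1,\dots,1,-1)^T$ and $J=\operatorname{diag}(x^*)$. Constant errors $x$ and $y=x+e$ solve the linear equations of MGS II exactly when
$$(mI-rJ)e=-LJe+U(I-J)e,\qquad \big(\omega(I-J)+A(I+J)\big)x=-(\omega I+A)e.$$
The first system reads
$$2\omega e_1=2\varrho e_n,\qquad 2\omega e_j=\varrho e_{j-1}\quad(1<j<n),\qquad 2e_n=\varrho e_{n-1}.$$
It has a positive solution because $\varrho^n=(2\omega)^{n-1}$. The second system is lower triangular and nonsingular. Its second row is $2(x_2+\varrho x_1)=-(me_2+\varrho e_1)\ne0$. Thus MGS II can stay forever at a vector $z\ne z^*$. As $n\to\infty$, $\varrho$ decreases to $2\omega$.

**Example 5.4.** Let $0<\omega<\varrho<1$ and $A=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}$. Take the $H$-compatible splittings with
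$$F_1=I,\qquad F_2=(1+\varepsilon)I,\qquad \varepsilon=\varrho+\frac{\omega(m-\varrho)}{\varrho-\omega}.$$
The errors $(-1)^k(m-\varrho)(1,1)^T$ in $x$ and $(-1)^k(r+\varrho)(1,1)^T$ in $y$ solve the linear equations of Method I. So the threshold $\rho_A$ cannot be lowered for all $H$-compatible pairs at once.

**Example 5.5.** The experiments in [4] use $\Lambda=D/(2\alpha)$ and two test matrices with a diagonal shift $\eta$. These satisfy $\rho_A<4/(4+\eta)$ and $\rho_A<2\sqrt3/(4+\eta)$, respectively. For $\alpha=1$, condition (2) requires $\rho_A<1/2$, whereas Corollary 4.3 requires only $\rho_A<1/\sqrt2$. This proves convergence of Method I in [4, Tables 5, 8 and 9], where $\rho_A>1/2$. The runs with $\eta\le0.7$ remain outside our theorems.

To summarize, let $\omega_{\rm I}(\varrho)$ be the infimum of all $\bar\omega\ge0$ such that MGS I with $\Lambda=\omega D$ converges for every $\omega>\bar\omega$ and every $H_+$-matrix, of any order, with $\rho_A\le\varrho$. Define $\omega_{\rm II}(\varrho)$ in the same way for MGS II.

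**Corollary 5.6.** *For $0<\varrho<1$,*
$$\frac{\sqrt{1+4\varrho^2}-1}{2}\le\omega_{\rm I}(\varrho)\le\min\Big\{\varrho^2,\frac67\Big\},\qquad \frac\varrho2\le\omega_{\rm II}(\varrho)<\varrho.$$
*Moreover, $\omega_{\rm II}(\varrho)=\varrho/2$ for $\varrho\le\omega_0$. As $\varrho\to1$, $\omega_{\rm I}(\varrho)$ tends to a limit in $[\omega_*,6/7]$ and $\omega_{\rm II}(\varrho)$ tends to $1$.*

*Proof.* Both functions are nondecreasing. The lower bounds follow from Examples 5.1–5.3, and the upper bounds from Corollary 4.3 and Theorem 4.6. If $\varrho\le\omega_0$, Theorem 4.5 covers $\varrho/2<\omega\le\omega_0$, and [4, Theorem 4.2], stated in (2), covers $\omega>\omega_0$. □

## 6. Conclusions

The conditions in [4] are the same for Methods I and II, but the two methods have different convergence thresholds. For the Gauss–Seidel splittings of $H_+$-matrices with $\rho_A\le\varrho$, the threshold of Method I is $\varrho^2+O(\varrho^4)$ as $\varrho\to0$ and never exceeds $6/7$. The threshold of Method II equals $\varrho/2$ for small $\varrho$ and tends to $1$ as $\varrho\to1$. We have not determined the exact threshold of Method I, or the largest interval on which $\omega_{\rm II}(\varrho)=\varrho/2$.
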